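# Verification Without Amplification: Optimal-Load Adversarial Crowdsourcing in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A manager wants the best $\beta$ fraction of $m$ items, to accuracy $\varepsilon$. It can collect ratings from $n$ workers and verify a few items itself. An unknown $\alpha$ fraction of the workers is reliable, and the rest may collude. For $m=n$, Steinhardt, Valiant and Charikar gave a polynomial-time protocol with $O(1/(\alpha^3\beta\varepsilon^4))$ ratings per worker, and asked whether about $1/(\min\{\alpha,\beta\}\varepsilon^2)$ is the right load. We reach that load, up to logarithms, in time nearly linear in $m$ and polynomial in the other parameters. The questions are drawn in advance and announced in logarithmically many batches. Verified information then spreads through small linear programs that never amplify its error. For the original one-batch uniform assignment, we reduce the polynomial-time load to $O(1/(\alpha\beta\varepsilon^2))$ and prove a low-degree barrier that matches it up to a constant. Both protocols use a number of verifications that does not depend on $m$ or $n$.

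## I. Introduction

Dataset curation, peer grading and product reviews rely on many workers who each see a small part of a large collection. When workers follow a statistical model, optimal assignments are well understood [7]. The problem changes when most workers may lie, because the ratings alone cannot tell the truth from a consistent fabrication. Some verified information is then necessary, as in semi-verified learning [3].

Steinhardt, Valiant and Charikar [2] showed that a bounded amount of verification and a bounded load per worker suffice. Their first open question is the correct load. By analogy with stochastic block models, they suggest $\log(1/\alpha)/(\min\{\alpha,\beta\}\varepsilon^2)$ for $m=n$ [2, Sec. 6]. The analogy also points to an obstacle. In block models this scale is information-theoretic, and efficient algorithms are believed to stop at the Kesten–Stigum threshold [8], [9], which here is $1/(\alpha\beta\varepsilon^2)$. Later work treats other regimes. Meister and Valiant [4] recover binary values with a very small load $k$, but use about $m^k$ workers. The algorithms of [5], [6] learn a classifier from workers who are perfect or have bounded label noise.

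Our approach has parallels with two ideas from Shi's study of cooperative bandits [1]. One is that the damage from corruption is governed by the *multiplicity* with which a protocol reuses observations. The other is that a few verified observations can serve a whole network when shared as *certificates*. Three questions follow:

1. *Effective corruption:* can a functional of the assignment alone bound the influence of a dishonest majority?
2. *Computation:* how far can an efficient decoder go under a uniform assignment?
3. *Protocol design:* can another assignment reach the suggested load efficiently?

Our answers are as follows.

- **Optimal load in polynomial time.** A tree protocol has load $\widetilde O\big((1/\beta+m/(\alpha n))/\varepsilon^2\big)$ (Theorem 4). This is optimal up to logarithms when $\varepsilon$ is below an inverse logarithm (Proposition 1).
- **The Kesten–Stigum load in one batch.** A multiplicity functional controls all possible answers at once. It gives load $O(\max\{1,m/n\}/(\alpha\beta\varepsilon^2))$ with no logarithmic factor (Theorem 2).
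- **A matching barrier.** Under a uniform assignment, a smaller load would solve a testing problem on which low-degree polynomials fail (Theorem 3).

For example, let $m=n$, $\alpha=\beta=n^{-1/4}$ and $\varepsilon$ be constant. The bound of [2] is then of order $n$. Theorem 2 gives $O(n^{1/2})$, and Theorem 4 gives $\widetilde O(n^{1/4})$.

The gain has a cost when the manager's own ratings are noisy. We use $\widetilde O(1/(\beta\varepsilon^2))$ exact verifications or $\widetilde O(1/(\beta\varepsilon^4))$ noisy ones, whereas [2] uses $\widetilde O(1/(\beta\varepsilon^2))$ noisy ones.

Several tools are borrowed. The duality in Lemma 3 is that of dense model theorems [11], and sampling a linear program through its dual appears in [16]. The tree follows the merge-and-halve scheme of [13]. Hierarchical checking of workers was proposed for incentive purposes in [14], and seeded designs remove computational gaps in coding [15]. Lemma 1 uses multilevel Monte Carlo [17], and the calculation in Theorem 3 follows [9], [10]. We use some terminology of [1] but none of its theorems.

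## II. Problem Formulation

*Notation:* We assume $\alpha,\beta\le 1/2$, $\varepsilon\le1/16$ and $\beta m\in\mathbb N$. Put $\lambda=\log\frac{2}{\alpha\beta\varepsilon}$ and $\ell=\log\frac{2mn}{\alpha\beta\varepsilon}$. The symbol $\widetilde O$ hides powers of $\ell$, and $c$ denotes positive absolute constants that may change between uses. For $J\subseteq[m]$, define
$$
\langle v,x\rangle_J=\frac1{\beta|J|}\sum_{j\in J}v_jx_j,\qquad F_J(x,s)=\frac1{\beta|J|}\sum_{j\in J}(x_j-s)_+ .
$$
We omit $J$ when $J=[m]$.

### A. Items and Reliable Workers

Item $j$ has unknown quality $r_j\in[0,1]$. A fixed unknown set $\mathcal C\subseteq[n]$ with $|\mathcal C|\ge\alpha n$ is reliable. Asked about item $j$, a worker $i\in\mathcal C$ answers $Y_{ij}\in[0,1]$. These entries are independent, with means $A_{ij}$. No worker rates an item twice; if a pair is assigned again, its first answer is reused.

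Let $\mu_j=|\mathcal C|^{-1}\sum_{i\in\mathcal C}A_{ij}$. For some $L\ge0$ and $\varepsilon_0\in[0,1]$, we assume
$$
r_j\ge r_{j'}\ \Longrightarrow\ r_j-r_{j'}\le L(\mu_j-\mu_{j'})+\varepsilon_0. \tag{1}
$$
In [2], this condition is imposed on each reliable worker, which implies (1).

### B. Schedules and Corrupted Ratings

The manager privately draws a sequence of *batches* of worker–item pairs before seeing any rating. Each batch is announced after the previous one has been answered. The *load* is the largest number of items given to one worker.

Unreliable workers answer with arbitrary values in $[0,1]$. They know $r$, $\mathcal C$, the whole table $Y$, and everything announced or answered so far.

### C. Verification and Regret

After the last batch, the manager makes at most $\nu$ verifications. An *exact* verification of $j$ returns $r_j$. A *noisy* one returns a fresh random value in $[0,1]$ with mean $r_j$. The manager outputs a set $\widehat T$ of $\beta m$ items, with regret
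$$
\mathrm{Reg}=\mathrm{OPT}-\langle r,\mathbf 1_{\widehat T}\rangle,\qquad \mathrm{OPT}=\max_{|T|=\beta m}\langle r,\mathbf 1_T\rangle .
$$
A *probe* is one exact verification or $O(\lambda/\varepsilon^2)$ noisy ones. Both of our protocols use
$$
O\big(\lambda^3/(\beta\varepsilon^2)\big)\ \text{probes}. \tag{2}
$$

## III. Main Results

Complete proofs are in the appendices.

### A. Verified Certificates

The manager first builds a randomized test for good items. Let $\mathcal G=\{0,\varepsilon\beta,2\varepsilon\beta,\dots\}\cap[0,1]$.

**Lemma 1 (Calibration).** *Within budget (2), the manager obtains numbers $\widehat F(s)$, $s\in\mathcal G$, and a one-probe test that accepts item $j$ with some probability $\psi_j$. With probability at least $1-\varepsilon$:*

*(a) $\psi_j$ is a nondecreasing function of $r_j$, and $|F(\psi,0)-1|\le\varepsilon$;*

*(b) $\langle r,\psi\rangle\ge \mathrm{OPT}-7\varepsilon$;*

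*(c) $|\widehat F(s)-F(\psi,s)|\le3\varepsilon$ for all $s\in\mathcal G$.*

We work on this event from now on. The vector $\psi$ is a good fractional solution, but the manager cannot afford to evaluate it on every item.

**Definition 1 (Admissible selections).** Let $\mathcal K(J)$ be the set of $x\in[0,1]^J$ such that $F_J(x,0)\ge1-2\varepsilon$ and $F_J(x,s)\le\widehat F(s)+4\varepsilon$ for all $s\in\mathcal G$.

This polytope has a linear description of polynomial size with auxiliary variables, and $\psi\in\mathcal K([m])$. Rounding $s$ down to $\mathcal G$ shows that every $x\in\mathcal K(J)$ satisfies
$$
F_J(x,s)\le F(\psi,s)+8\varepsilon\quad(0\le s\le 1),\qquad F_J(x,0)\le1+8\varepsilon\le2. \tag{3}
$$

**Lemma 2 (Certification against complete ratings).** *Fix $J$ with $\psi|_J\in\mathcal K(J)$ and a matrix $Z\in[0,1]^{R\times J}$ with rows $Z_i$. Using $O(\lambda/(\beta\varepsilon^2))$ probes and one linear program, the manager finds $x\in\mathcal K(J)$ such that, with probability at least $1-\varepsilon$, every set $S$ of at least $\alpha R/2$ rows satisfies*
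$$
\frac1{|S|}\sum_{i\in S}\langle Z_i,x-\psi\rangle_J\ge-4\varepsilon .
$$

### B. A Meta Regret Theorem

It suffices to find an admissible selection that the reliable workers like as much as $\psi$. They need not be identified.

**Theorem 1 (Regret from the reliable workers' shortfall).** *Let $|J|\ge(1-\varepsilon)m$, and let $x\in\mathcal K(J)$ satisfy $\langle\mu,x\rangle_J\ge\langle\mu,\psi\rangle-\Delta$. Then $x$ can be rounded in linear time to a set with*
$$
\mathbb E[\mathrm{Reg}]\le\varepsilon_0+L\Delta+c(L+1)\varepsilon .
$$

*Proof sketch.* By (1), $L\mu-r$ is nearly increasing in $r$. By (3), no admissible selection correlates with an increasing function much better than $\psi$ does. A loss in $r$ therefore forces a loss in $\mu$. ∎

### C. Multiplicity and Effective Corruption in One Batch

The *uniform assignment* includes each pair independently with probability $p$. An assigned rating stands for $1/p$ entries of the full table. We therefore give it multiplicity $\rho_{ij}=1/p$, and set $\rho_{ij}=0$ for unassigned pairs. With $\|\cdot\|_*$ the nuclear norm, let
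$$
\mathcal W=\Big\{W\in\mathbb R^{n\times m}:\ \|W\|_*\le\sqrt{\tfrac{2}{\alpha\beta nm}},\ \ |W_{ij}|\le\tfrac1{\alpha\beta nm}\Big\},
\qquad \|E\|_{\mathcal W}=\max_{W\in\mathcal W}\sum_{i,j}E_{ij}W_{ij}.
$$

**Definition 2 (Effective corruption).** $\Gamma_{\rm eff}(\rho)=\max_{W\in\mathcal W}\sum_{i,j}(\rho_{ij}-1)(W_{ij})_+$.

This quantity depends only on the assignment.

**Lemma 3 (Every set of answers has a complete model).** *For every $X$ with $0\le X\le\rho$ entrywise, some $M\in[0,1]^{n\times m}$ satisfies $\|X-M\|_{\mathcal W}\le\Gamma_{\rm eff}(\rho)$. If $p=1/(\alpha\beta\varepsilon^2\min\{m,n\})\le1$, then $\mathbb E\,\Gamma_{\rm eff}(\rho)\le c\varepsilon$.*

**Theorem 2 (One batch).** *Suppose $\min\{m,n\}\ge1/(\alpha\beta\varepsilon^2)$. There is a polynomial-time one-batch protocol, based on the uniform assignment, with budget (2), load at most*
$$
\frac{2\max\{1,m/n\}}{\alpha\beta\varepsilon^2},
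$$
*and $\mathbb E[\mathrm{Reg}]\le\varepsilon_0+c(L+1)\varepsilon$.*

*Proof sketch.* Compute $M$ by semidefinite programming, apply Lemma 2 to $M$, and round by Theorem 1. ∎

### D. A Barrier for the Uniform Assignment

Let $m=n$ and $\gamma=32\varepsilon\le1$. We define two laws for a matrix $O\in\{0,\pm1\}^{n\times n}$. Under both, each entry is nonzero independently with probability $p$.

- Under $\mathsf Q$, the signs are independent and fair.
- Under $\mathsf P$, draw independent variables $u_i$ and $v_j$. Here $u_i=1$ with probability $2\alpha$ and $u_i=-2\alpha/(1-2\alpha)$ otherwise, while $v_j=1-\beta$ with probability $\beta$ and $v_j=-\beta$ otherwise. Given these, the signs are independent with means $\gamma u_iv_j$.

**Theorem 3 (Low-degree barrier).** *There are absolute constants $c_0,c_1>0$ with the following property. Let $\alpha,\beta\le c_0$, $\alpha n\in\mathbb N$, $n\min\{\alpha,\beta\}\to\infty$ and $p=c_1/(\alpha\beta\varepsilon^2n)\le1$.*

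*(a) Every polynomial $f$ of degree at most $n\min\{\alpha,\beta\}^2$ satisfies $(\mathbb E_{\mathsf P}f)^2\le2\,\mathbb E_{\mathsf Q}f^2$.*

*(b) Suppose a decoder for the uniform assignment of rate at most $p$ uses $\nu$ exact verifications and has expected regret at most $\varepsilon$ whenever $A_{ij}=r_j$. Then $2^\nu$ runs of it give a test that accepts with probability at least $3/4-o(1)$ under $\mathsf P$ and $o(1)$ under $\mathsf Q$.*

The test in (b) violates the inequality in (a). It runs in polynomial time if the decoder does and $\nu$ is bounded. This is standard evidence of hardness [9], [10], but it is not a lower bound for all efficient algorithms.

### E. Sharing Certificates Without Amplification

To pass the barrier, we let a committee rate a block $I$ of $B$ items, where $B$ is even. Only afterwards do we reveal which half of the block will be certified. The items of $I$ are paired in advance, and the *kept half* $H$ takes one item from each pair by an independent fair coin.

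**Definition 3 (Doubling).** A vector $x\in[0,1]^I$ is a *doubling* of $x'\in[0,1]^H$ if $x=Px'$ for a nonnegative matrix $P$ whose rows sum to $1$ and whose columns sum to $2$.

Each certified value is thus reused with multiplicity exactly two, on twice as many items.

**Lemma 4 (Lifting).** *Fix any $Z\in[0,1]^{R\times I}$ and $\delta\in(0,1)$, and put $\Lambda=c\log^2(4RB/\delta)$. With probability at least $1-\delta$ over $H$, every $x'\in[0,1]^H$ has a doubling $x$ with*
$$
\sum_{j\in I}Z_{ij}x_j\ \ge\ 2\sum_{j\in H}Z_{ij}x'_j-\Lambda\sqrt{2\|x'\|_1}\qquad\text{for every row } i. \tag{4}
$$

The lemma satisfies every committee member, honest or not. It is uniform in $x'$, so later answers may influence $x'$ arbitrarily.

**The tree protocol.** For a large absolute constant $c_2$, put
$$
B_0=c_2\ell^6/(\beta\varepsilon^2),\qquad R=\lceil c_2\ell^3/(\alpha\varepsilon^2)\rceil .
$$
If $m<2B_0$, set $D=0$ and $B=m$. Otherwise choose $D$ with $B_0\le m/2^D<2B_0$, and set $B=2\lfloor m/2^{D+1}\rfloor$.

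1. Order the items at random. Split the first $2^DB$ of them into $2^D$ blocks, which form level $0$.
2. For $h=0,\dots,D$, announce batch $h$. In it, each level-$h$ block is rated in full by its own committee of $R$ seats, filled by independent uniform workers. If $h<D$, merge the kept halves of consecutive blocks in pairs to form level $h+1$.
3. Apply Lemma 1. Then apply Lemma 2 to the ratings of the single block at level $D$.
4. For $h=D-1,\dots,0$, extend the selection from each kept half to its block. Use the doubling that maximizes $\min_i\big(\sum_I Z_{ij}x_j-2\sum_HZ_{ij}x'_j\big)$, which is a linear program.
5. Round by Theorem 1.

**Theorem 4 (Optimal load in polynomial time).** *Suppose $\alpha n\ge\ell/\varepsilon^2$. The tree protocol uses at most $1+\log_2m$ batches, budget (2), and time $m\cdot\mathrm{poly}(\ell/(\alpha\beta\varepsilon))$. It can be run with load*
$$
O\Big(\frac{\ell^7}{\beta\varepsilon^2}+\frac{\ell^3\,m}{\alpha n\,\varepsilon^2}\Big),
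$$
*and it achieves $\mathbb E[\mathrm{Reg}]\le\varepsilon_0+c(L+1)\varepsilon$.*

If the hypothesis on $\alpha n$ fails, the displayed load already exceeds $m$.

*Proof sketch.* Average (4) over the reliable seats. The multiplicity two cancels against the doubled number of items, so the inherited shortfall is multiplied by exactly one. Each level adds $O(\varepsilon/\ell)$, and there are $O(\ell)$ levels. ∎

Unlimited computation improves this load by at most logarithmic factors in the following range.

**Proposition 1.** *There is an absolute constant $c$ such that the following holds when $\alpha\le1/8$, $\beta\le1/4$, $\min\{\alpha n,\beta m\}\ge c$, $\varepsilon\le1/(c\ell)$ and $\nu\le\beta m/20$. Any protocol with expected regret at most $\varepsilon$ whenever $A_{ij}=r_j$ has load at least*
$$
\frac1{c\,\varepsilon^2}\Big(\frac1{\beta\ell}+\frac m{\alpha n}\Big).
$$

## IV. Conclusion

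The load suggested in [2] is attainable in polynomial time, up to logarithms. Under a uniform assignment, efficient decoding reaches $1/(\alpha\beta\varepsilon^2)$ and meets a low-degree barrier there. Asking workers to commit before the certified half is revealed replaces the product $1/(\alpha\beta)$ by the sum $1/\alpha+1/\beta$. We leave open whether the factors of $\log(mn)$ can be removed, whether a constant number of batches suffices, and whether efficient decoding needs the extra factor $\varepsilon^{-2}$ in noisy verifications.

## Appendix A: Proof of Lemma 1

**Step 0: Scores.** A probe of $j$ produces a score. With exact verification, start from $r_j$. With noisy verification, take $\lceil2\varepsilon^{-2}\log(2/(\varepsilon\beta))\rceil$ values, replace each value $y$ by a Bernoulli$(y)$ bit, and average the bits. In both cases, add independent noise uniform on $[0,\varepsilon/2]$.

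The score lies in $[0,2]$. Its law is continuous, depends only on $r_j$, and is stochastically increasing in $r_j$. By Hoeffding's inequality, it differs from $r_j$ by more than $\varepsilon$ with probability at most $\varepsilon\beta$.

**Step 1: The test.** Probe $N=\lceil c\lambda/(\beta\varepsilon^2)\rceil$ independent uniform items, and let $\theta$ be the $\lceil\beta N\rceil$-th largest score. The test accepts when a fresh score exceeds $\theta$.

The mean of $\psi$ is distributed as the $\lceil\beta N\rceil$-th smallest of $N$ uniform variables. By Chernoff bounds it lies in $(1\pm\varepsilon)\beta$ with probability at least $1-\varepsilon/2$. This proves (a).

**Step 2: Its value.** Let $T^*$ be optimal, and consider the term $(\mathbf 1_{T^*}-\psi)_j(r_j-\theta)$.

- If $r_j>\theta+\varepsilon$, then $\psi_j\ge1-\varepsilon\beta$, so the term is at most $\varepsilon\beta$.
- If $r_j<\theta-\varepsilon$, then $\psi_j\le\varepsilon\beta$, so the term is at most $2\varepsilon\beta$.
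- Otherwise the term is at most $\varepsilon(\mathbf 1_{T^*}+\psi)_j$.

The terms sum to at most $5\varepsilon\beta m$. By (a), $\theta\sum_j(\mathbf 1_{T^*}-\psi)_j\le2\varepsilon\beta m$. Adding the two bounds proves (b).

**Step 3: Estimating $F$.** Draw a uniform item $j$ and test it repeatedly. Let $\bar\xi_h$ be the mean of the first $2^h$ outcomes. Define
$$
e_0=(\bar\xi_0-s)_+,\qquad e_h=(\bar\xi_h-s)_+-(\bar\xi_{h-1}-s)_+\quad(h\ge1).
$$
We have $\mathbb Ee_0^2\le2\beta$, and $\mathbb Ee_h^2\le\mathbb E(\bar\xi_h-\bar\xi_{h-1})^2\le2\beta/2^h$ for $h\ge1$.

Let $h^*=\lceil\log_2(1/(\beta\varepsilon^2))\rceil$. For each $h\le h^*$, average $\lceil16(h^*+1)/(2^h\beta\varepsilon^2)\rceil$ independent copies of $e_h$, using fresh items and tests for each $h$. Sum these averages. This takes $O(\lambda^2/(\beta\varepsilon^2))$ probes, and the same probes serve every $s$.

The sum has variance at most $\beta^2\varepsilon^2/8$. Its mean $\mathbb E(\bar\xi_{h^*}-s)_+$ is within $\sqrt{2\beta/2^{h^*}}\le\sqrt2\,\beta\varepsilon$ of $\beta F(\psi,s)$. By Chebyshev's inequality, the sum divided by $\beta$ has error at most $3\varepsilon$ with probability at least $7/8$.

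Let $\widehat F(s)$ be the median of $O(\lambda)$ repetitions. A union bound over $\mathcal G$ gives (c) with probability at least $1-\varepsilon/2$. ∎

## Appendix B: Proof of Lemma 2

Test $N=\lceil c\lambda/(\beta\varepsilon^2)\rceil$ independent uniform items $j_q\in J$, with outcomes $\xi_q\in\{0,1\}$. Put
$$
t_i=\frac1{\beta N}\sum_qZ_{ij_q}\xi_q,\qquad V=\sum_i\big(|t_i-\langle Z_i,\psi\rangle_J|-\varepsilon\big)_+ .
$$
The mean of $t_i$ is $\langle Z_i,\psi\rangle_J$. Each product $Z_{ij_q}\xi_q$ lies in $[0,1]$ and has second moment at most $2\beta$. By Bernstein's inequality, $t_i$ deviates from its mean by more than $\varepsilon$ with probability at most $\alpha\beta\varepsilon^2/2$.

The deviation never exceeds $1/\beta$, so $\mathbb EV\le\alpha R\varepsilon^2/2$. By Markov's inequality, $V\le\varepsilon\alpha R/2$ with probability at least $1-\varepsilon$.

Choose $x\in\mathcal K(J)$ to minimize $\sum_i(t_i-\langle Z_i,x\rangle_J-\varepsilon)_+$. The minimum is at most $V$, because $\psi|_J$ is feasible. Therefore
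$$
\frac1{|S|}\sum_{i\in S}\langle Z_i,\psi-x\rangle_J\le2\varepsilon+\frac{2V}{|S|}\le4\varepsilon. \qquad ∎
$$

## Appendix C: Proof of Theorem 1

**Step 1: Extension.** Extend $x$ by zero to $[m]$. By (3) and $|J|\ge(1-\varepsilon)m$,
$$
F(x,s)\le F(\psi,s)+8\varepsilon,\qquad F(x,0)\ge1-3\varepsilon,\qquad\langle\mu,\psi-x\rangle\le\Delta+2\varepsilon .
$$

**Step 2: A monotone comparison.** Let $u_j=L\mu_j-r_j+1\in[0,L+1]$, and let $\tilde u_j=\max\{u_{j'}:r_{j'}\le r_j\}$. Then $\tilde u_j$ is a nondecreasing function of $r_j$. By (1), $u_j\le\tilde u_j\le u_j+\varepsilon_0$.

Take a nonempty level set $U=\{j:\tilde u_j>t\}$, and put $s=\min_U\psi_j$. By Lemma 1(a), $\psi_j\le s$ outside $U$. Hence
$$
\sum_Ux_j\le s|U|+\sum_j(x_j-s)_+\le s|U|+\sum_j(\psi_j-s)_++8\varepsilon\beta m=\sum_U\psi_j+8\varepsilon\beta m .
$$
Integrating over $t\in[0,L+1]$ gives $\langle\tilde u,x\rangle\le\langle\tilde u,\psi\rangle+8(L+1)\varepsilon$. Consequently,
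$$
\langle u,x\rangle\le\langle u,\psi\rangle+(1+\varepsilon)\varepsilon_0+8(L+1)\varepsilon .
$$
Substituting the definition of $u$ and using Step 1,
$$
\langle r,\psi-x\rangle\le L(\Delta+2\varepsilon)+\varepsilon_0+5\varepsilon+8(L+1)\varepsilon .
$$

**Step 3: Rounding.** Raise or lower coordinates within $[0,1]$ until they sum to $\beta m$. This changes $\langle r,x\rangle$ by at most $8\varepsilon$.

As in [2], place intervals of lengths $x_j$ end to end. Select the items whose intervals meet $\omega+\mathbb Z$, where $\omega$ is uniform on $[0,1)$. Exactly $\beta m$ items are selected, and item $j$ is selected with probability $x_j$. Lemma 1(b) completes the proof. ∎

## Appendix D: Proofs of Lemma 3 and Theorem 2

We use the following case of [12, Theorem 1.1]. Consider a random graph on $N$ vertices with independent edges of probabilities $p_{ab}$, and put $d=N\max p_{ab}$. With probability at least $1-1/N$, deleting the edges at any set of at most $10N/d$ vertices leaves an adjacency matrix within $c(\sqrt d+\sqrt{d'})$ of the original expected adjacency matrix in operator norm. Here $d'$ is the largest remaining degree.

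**Step 1: Duality.** By the minimax theorem and $0\le X\le\rho$,
$$
\min_{M\in[0,1]^{n\times m}}\|X-M\|_{\mathcal W}=\max_{W\in\mathcal W}\sum_{i,j}\big(X_{ij}W_{ij}-(W_{ij})_+\big)\le\Gamma_{\rm eff}(\rho).
$$

**Step 2: Contraction.** Let $\sigma_{ij}$ be independent fair signs. The contraction principle [18] states that applying $1$-Lipschitz maps coordinatewise cannot increase $\mathbb E\sup\sum\sigma_{ij}t_{ij}$. Symmetrization, followed by contraction for $t\mapsto t_+$, gives
$$
\mathbb E\,\Gamma_{\rm eff}\le2\,\mathbb E\max_{W\in\mathcal W}\sum_{i,j}\sigma_{ij}\rho_{ij}W_{ij}.
$$
The matrix $(\sigma_{ij}\rho_{ij})$ equals $(G^+-G^-)/p$, where each of $G^\pm$ has independent Bernoulli$(q)$ entries and $q=p/2$. For one such matrix $G$, the triangle inequality gives
$$
\mathbb E\,\Gamma_{\rm eff}\le\frac4p\,\mathbb E\|G-q\mathbf 1\mathbf 1^\top\|_{\mathcal W}.
$$

**Step 3: Regularization.** View $G$ as a bipartite graph on $N=m+n$ vertices, so that $d=Nq\ge1/(\alpha\beta\varepsilon^2)$. Obtain $G'$ by deleting the edges at vertices of degree above $2d$.

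A vertex has such a degree with probability at most $e^{-d/3}$. So there are more than $10N/d$ of them with probability at most $de^{-d/3}$. Also, $\|G'-q\mathbf 1\mathbf 1^\top\|_{\rm op}\le3d$ always. The cited theorem therefore gives
$$
\mathbb E\|G'-q\mathbf 1\mathbf 1^\top\|_{\rm op}\le c\sqrt d+3d\,(1/N+de^{-d/3})=O(\sqrt d).
$$
A present edge is deleted with probability at most $2e^{-cd}$, so the expected number of deleted edges is at most $2nmq\,e^{-cd}$. Use the nuclear norm constraint of $\mathcal W$ on $G'-q\mathbf 1\mathbf 1^\top$ and the entrywise constraint on $G-G'$. This yields
$$
\mathbb E\,\Gamma_{\rm eff}=O\Big(\sqrt{\frac{m+n}{\alpha\beta p\,nm}}+\frac{e^{-cd}}{\alpha\beta}\Big)=O(\varepsilon),
$$
which proves Lemma 3.

**Step 4: The protocol.** Draw the uniform assignment with $p$ as in Lemma 3. A worker assigned more than $2pm$ items is asked nothing, and its ratings are recorded as zero. This gives the stated load. Let $X_{ij}$ be $\rho_{ij}$ times the recorded rating.

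By norm duality, with $\|\cdot\|_1$ the entrywise norm,
$$
\|E\|_{\mathcal W}=\min_{E=E_1+E_2}\Big(\sqrt{\tfrac2{\alpha\beta nm}}\,\|E_1\|_{\rm op}+\tfrac1{\alpha\beta nm}\|E_2\|_1\Big).
$$
A semidefinite program therefore finds $M\in[0,1]^{n\times m}$ with $\|X-M\|_{\mathcal W}\le\Gamma_{\rm eff}+\varepsilon$ in polynomial time. Apply Lemma 1, then Lemma 2 with $Z=M$, and round the resulting $x$.

**Step 5: The shortfall.** Let $\bar M$ and $\bar X$ be the averages of the rows in $\mathcal C$. Every $y\in\mathcal K([m])$ has $\|y\|_2^2\le2\beta m$, so $\pm\mathbf 1_{\mathcal C}y^\top/(|\mathcal C|\beta m)\in\mathcal W$. Thus
$$
|\langle\bar M-\bar X,y\rangle|\le\Gamma_{\rm eff}+\varepsilon .
$$
Next, $X^0_j=|\mathcal C|^{-1}\sum_{i\in\mathcal C}\rho_{ij}Y_{ij}$ has mean $\mu_j$ and variance at most $1/(p\alpha n)\le\beta\varepsilon^2$. For every such $y$,
$$
|\langle\bar X-\mu,y\rangle|\le\zeta:=\sqrt{\frac2{\beta m}}\,\|X^0-\mu\|_2+\frac{\|X^0-\bar X\|_1}{\beta m}.
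$$
The first term has mean at most $\sqrt2\,\varepsilon$. The second comes from the overloaded workers and has mean at most $e^{-cpm}/\beta=O(\varepsilon)$.

Lemma 2 with $S=\mathcal C$ gives $\langle\bar M,\psi-x\rangle\le4\varepsilon$. Applying the two displays to $y=x$ and $y=\psi$,
$$
\langle\mu,\psi-x\rangle\le6\varepsilon+2\Gamma_{\rm eff}+2\zeta .
$$
The right side has mean $O(\varepsilon)$. Lemmas 1 and 2 fail with total probability at most $2\varepsilon$, and regret never exceeds $1$. Theorem 1 now proves Theorem 2. ∎

## Appendix E: Proof of Theorem 3

**Part (a).** Under $\mathsf Q$, functions of one entry are spanned by the orthogonal functions $1$, $O_{ij}/\sqrt p$ and $O_{ij}^2-p$. Under $\mathsf P$, given $u$ and $v$, their means are $1$, $\sqrt p\,\gamma u_iv_j$ and $0$.

Let $d^*=n\min\{\alpha,\beta\}^2$, and let $u',v'$ be independent copies of $u,v$. Expanding $f$ in the product basis and applying Cauchy–Schwarz,
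$$
\frac{(\mathbb E_{\mathsf P}f)^2}{\mathbb E_{\mathsf Q}f^2}\le\sum_{\substack{E\subseteq[n]^2\\|E|\le d^*}}(p\gamma^2)^{|E|}\Big(\mathbb E\prod_{(i,j)\in E}u_iv_j\Big)^2\le\sum_{d\le d^*}\frac{(p\gamma^2)^d}{d!}\,\mathbb E(u\cdot u')^d\;\mathbb E(v\cdot v')^d .
$$
For the last step, expand the two moments as a sum of squares indexed by sequences of $d$ cells. Each set of $d$ cells appears $d!$ times.

The variable $u\cdot u'$ is a sum of independent centered terms bounded by $1$, with total variance at most $16\alpha^2n$. By Bernstein's inequality, its $L_d$ norm is $O(\alpha\sqrt{nd}+d)=O(\alpha\sqrt{nd})$ for $1\le d\le d^*$. Likewise, the $L_d$ norm of $v\cdot v'$ is $O(\beta\sqrt{nd})$.

Since $d!\ge(d/e)^d$, the $d$-th term is at most $(cp\gamma^2\alpha\beta n)^d$. This is at most $2^{-d}$ when $c_1$ is small.

**Part (b).** Read $(1+O_{ij})/2$ as the rating on each nonzero cell, discarding cells at random if the decoder expects a smaller rate. Under $\mathsf P$, this is an instance with $r_j=(1+\gamma v_j)/2$ and $\mathcal C=\{i:u_i=1\}$.

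Each verification has two possible answers. Fix the decoder's coins and run it on all $2^\nu$ answer sequences. Accept if some output $T$ of size $\beta n$ and some set $S$ of $\alpha n$ rows satisfy
$$
\sum_{S\times T}O_{ij}\ge\tfrac13p\gamma|S||T| .
$$
The best $S$ for a given $T$ is found by sorting.

There are at most $\exp\big(n[\alpha\log(e/\alpha)+\beta\log(e/\beta)]\big)$ pairs $(S,T)$. By Bernstein's inequality, each sum deviates from its conditional mean by more than $\frac14p\gamma|S||T|$ with probability at most $2e^{-cc_1n}$. For small $c_0$, no sum deviates that much with probability $1-o(1)$, under either law. In particular, the test accepts under $\mathsf Q$ with probability $o(1)$.

Under $\mathsf P$, with probability $1-o(1)$, we have $|\mathcal C|\ge\alpha n$ and at least $(1-o(1))\beta n$ items have $v_j=1-\beta$. By Markov's inequality, the run with the true answers then has regret at most $4\varepsilon=\gamma/8$ with probability at least $3/4$.

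In that case $v$ averages at least $3/4-\beta-o(1)\ge2/3$ on $T$. For $S\subseteq\mathcal C$, the sum is at least $(\frac23-\frac14)p\gamma|S||T|$, and the test accepts. ∎

## Appendix F: Proof of Lemma 4

Put $\ell_0=\log(4RB/\delta)$. Let $\sigma_j=1$ on $H$ and $\sigma_j=-1$ on $I\setminus H$. For $t\in[B]$, let $\mathcal F_t$ consist of the vectors $(Z^\top w-\tau\mathbf 1)_+$ that have at most $t$ nonzero entries, where $w$ is a probability vector and $\tau\in[0,1]$.

**Step 1: Nets.** Let $h\ge1$ and $\eta=2^{-h}$. Sample $\lceil2\eta^{-2}\log(4B)\rceil$ rows from $w$. By Hoeffding's inequality, their average is within $\eta/2$ of $Z^\top w$ in every coordinate with positive probability. This is Maurey's empirical method.

Rounding $\tau$ to within $\eta/2$ as well gives an $\ell_\infty$ cover of radius $\eta$ and size at most $\exp(c\ell_0^24^h)$. From each ball that meets $\mathcal F_t$, pick one member of $\mathcal F_t$. This gives a net $\mathcal N_h\subseteq\mathcal F_t$ of radius $2\cdot2^{-h}$. Set $\mathcal N_0=\{0\}$.

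**Step 2: Chaining.** For $f\in\mathcal F_t$, let $f_h$ be its nearest point in $\mathcal N_h$. The increment $g=f_h-f_{h-1}$ has at most $2t$ nonzero entries, each of size at most $6\cdot2^{-h}$. Hence $\|g\|_2\le6\cdot2^{-h}\sqrt{2t}$.

The pairs are split independently, so $\Pr(\sigma\cdot g>y)\le\exp(-y^2/(4\|g\|_2^2))$. Take a union bound over $t$, over $h\le\lceil\log_2B\rceil$, and over the $\exp(c\ell_0^24^h)$ possible increments. With probability at least $1-\delta$, every increment satisfies $\sigma\cdot g\le c\ell_0\sqrt t$.

At the last level, $\|f-f_h\|_1\le2$. Summing the $O(\ell_0)$ increments gives
$$
\sigma\cdot f\le\Lambda\sqrt t\qquad\text{for all }t\text{ and all }f\in\mathcal F_t. \tag{5}
$$

**Step 3: Top sums.** Fix $w$, and put $v=Z^\top w$. Let $\mathrm{Top}_s(U)$ be the sum of the $s$ largest entries of $v$ on $U$. For $s\le B/2$, let $\tau$ be the $2s$-th largest entry on $I$, so that $f=(v-\tau\mathbf 1)_+\in\mathcal F_{2s}$. By (5),
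$$
2\,\mathrm{Top}_s(H)\le2s\tau+2\sum_Hf_j=\mathrm{Top}_{2s}(I)+\sigma\cdot f\le\mathrm{Top}_{2s}(I)+\Lambda\sqrt{2s}.
$$

**Step 4: A doubling for one $w$.** Sort $x'$ as $x'_{(1)}\ge\dots\ge x'_{(B/2)}$, and set $x'_{(B/2+1)}=0$. The numbers $b_s=x'_{(s)}-x'_{(s+1)}$ are nonnegative, with $\sum_sb_s\le1$ and $\sum_ssb_s=\|x'\|_1$.

Give the value $x'_{(s)}$ to the two items of $I$ that have ranks $2s-1$ and $2s$ under $v$. This defines a doubling $x$. By rearrangement and summation by parts,
$$
\sum_Iv_jx_j-2\sum_Hv_jx'_j\ge\sum_sb_s\big(\mathrm{Top}_{2s}(I)-2\,\mathrm{Top}_s(H)\big)\ge-\Lambda\sum_sb_s\sqrt{2s}\ge-\Lambda\sqrt{2\|x'\|_1}.
$$
The last inequality is Cauchy–Schwarz.

**Step 5: One doubling for all rows.** The left side is affine in each of $w$ and $x$, and both range over compact convex sets. By the minimax theorem, a single doubling satisfies the bound for every $w$. Taking $w$ to be each coordinate vector gives (4). ∎

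## Appendix G: Proof of Theorem 4

Let $J_h$ be the set of items at level $h$. Then $|J_h|=2|J_{h+1}|$ and $|J_0|\ge m-2m/B_0\ge(1-\varepsilon)m$. Put $\eta=\varepsilon/\ell$ and $a_j=|\mathcal C|^{-1}\sum_{i\in\mathcal C}Y_{ij}$.

**Step 1: Resources.** There are at most $2m/B$ blocks. Each needs one linear program of size $\mathrm{poly}(\ell/(\alpha\beta\varepsilon))$, which gives the running time.

There are at most $2Rm/B$ seats. By a Chernoff bound, with probability at least $1-\varepsilon$ no worker holds more than $4Rm/(Bn)+c\ell$ of them. The load is then $O(Rm/n+B_0\ell)$, as stated. The manager checks this in advance, and otherwise asks nothing and outputs any set. This adds at most $\varepsilon$ to the expected regret, so we analyze the protocol without the check.

**Step 2: Good events.** Each of the following holds with probability at least $1-\varepsilon$.

*(i) $\|a-\mu\|_\infty\le\varepsilon$.* This follows from Hoeffding's inequality and $\alpha n\ge\ell/\varepsilon^2$.

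*(ii) Every committee has at least $\alpha R/2$ reliable seats, and their mean rating is within $\eta$ of $a_j$ on every item of the block.* Condition on $Y$ and on the blocks, which are independent of the seats. The count fails with probability at most $e^{-\alpha R/8}$. Given which seats are reliable, their occupants are independent and uniform in $\mathcal C$. Each mean therefore fails with probability at most $2e^{-\alpha R\eta^2}\le2e^{-c_2\ell}$. There are at most $2m$ block–item pairs.

*(iii) Lemma 4 holds in every block below level $D$, with $\delta=\varepsilon/m$ and $\Lambda=O(\ell^2)$.* A block is rated before its kept half is announced. Its coins are therefore independent of its rating matrix, including the unreliable rows. Apply Lemma 4 conditionally on that matrix and take a union bound.

*(iv) $\psi|_{J_D}\in\mathcal K(J_D)$ and $\langle\mu,\psi\rangle_{J_D}\ge\langle\mu,\psi\rangle-\varepsilon$.* This is immediate if $D=0$. Otherwise $J_D$ is a uniform $B$-subset of $[m]$, independent of the calibration. The functions $\mu_j\psi_j$ and $(\psi_j-s)_+$, for $s\in\mathcal G$, lie in $[0,1]$ and have means at most $2\beta$. Bernstein's inequality, which also holds for sampling without replacement, puts all their sample means within $\varepsilon\beta$ of their true means.

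Assume these events and those of Lemmas 1 and 2. Let $x^h$ be the selection at level $h$.

**Step 3: The root.** Apply Lemma 2 with $S$ the set of reliable seats. Using (i), (ii), (iv) and (3),
$$
x^D\in\mathcal K(J_D),\qquad\langle a,x^D\rangle_{J_D}\ge\langle\mu,\psi\rangle-O(\varepsilon).
$$

**Step 4: Admissibility is preserved.** For a doubling $x=Px'$, convexity gives
$$
\sum_I(x_j-s)_+\le2\sum_H(x'_j-s)_+,
$$
with equality at $s=0$. Summing over blocks shows that $x^{h+1}\in\mathcal K(J_{h+1})$ implies $x^h\in\mathcal K(J_h)$.

**Step 5: The shortfall is not amplified.** Fix a block at level $h$, and average (4) over its reliable seats. By (ii) and $\|x\|_1=2\|x'\|_1$,
$$
\sum_Ia_jx_j\ge2\sum_Ha_jx'_j-4\eta\|x'\|_1-\Lambda\sqrt{2\|x'\|_1}.
$$
There are $|J_h|/B$ blocks at this level. By (3), their values of $\|x'\|_1$ sum to at most $\beta|J_h|$. Sum over the blocks, apply Cauchy–Schwarz, and divide by $\beta|J_h|$:
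$$
\langle a,x^h\rangle_{J_h}\ge\langle a,x^{h+1}\rangle_{J_{h+1}}-4\eta-\Lambda\sqrt{\frac2{\beta B}}.
$$
Both error terms are $O(\varepsilon/\ell)$.

**Step 6: Combining the levels.** Since $D\le2\ell$, Steps 3 and 5 together with (i) give
$$
\langle\mu,x^0\rangle_{J_0}\ge\langle\mu,\psi\rangle-O(\varepsilon).
$$
Apply Theorem 1. The excluded events have total probability $O(\varepsilon)$, and regret never exceeds $1$. ∎

## Appendix H: Proof of Proposition 1

Let $z_j$ be independent Bernoulli$(\beta)$ variables, and call $j$ *good* if $z_j=1$. Put $\gamma=4\varepsilon$ and $r_j=\frac12+\gamma z_j$, and let reliable ratings be Bernoulli$(r_j)$.

For large $\beta m$, the expected fraction of good items in the optimal set is at least $0.95$. If the expected fraction in $\widehat T$ is at most $0.51$, the expected regret exceeds $\varepsilon$. Let $k$ be the load.

**Step 1: The term $m/(\alpha n\varepsilon^2)$.** Choose $\mathcal C$ uniformly of size $\lceil\alpha n\rceil$, and let the other workers answer $0$. Let $N_j$ count the reliable ratings of $j$. Then $\sum_j\mathbb EN_j\le2\alpha nk$.

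Let $E_j$ be the event that $j$ is selected and never verified. It depends on $z_j$ only through the ratings of $j$. By Pinsker's inequality,
$$
\Pr(E_j\mid z_j=1)\le\Pr(E_j\mid z_j=0)+\gamma\,\mathbb E\sqrt{2N_j}.
$$
Also $\sum_j\Pr(E_j\mid z_j=0)\le\beta m/(1-\beta)\le m/3$. Counting all verified items as good, the expected fraction of good items in $\widehat T$ is at most
$$
\tfrac1{20}+\tfrac13+2\gamma\sqrt{\alpha nk/m}. \tag{6}
$$
This is below $1/2$ unless $k=\Omega(m/(\alpha n\varepsilon^2))$.

**Step 2: The term $1/(\beta\ell\varepsilon^2)$.** We use a sequential version of the masking observation in [4]. Make each worker reliable independently with probability $2\alpha$. For a worker with past answers $y_j$, coded as $\pm1$, put
$$
\pi=2\alpha\prod_j(1+2\gamma z_jy_j).
$$
Until $\pi$ first exceeds $1/2$, an unreliable worker answers $+1$ on item $j$ with probability $\frac12-\gamma z_j\pi/(1-\pi)$. By induction and Bayes' rule, given $z$, the number $\pi$ is the posterior probability that the worker is reliable, and the next answer is fair. So the answers can be coupled to fair coins independent of $z$ until some $\pi$ exceeds $1/2$.

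The schedule is independent of $z$. With probability at least $0.99$, every worker therefore sees at most $g=2\beta k+O(\ell)$ good items. For $\pi$ to exceed $1/2$, a partial sum of $2\gamma z_jy_j$ must exceed $\log2$. By Hoeffding's maximal inequality, this has probability at most $\exp(-(\log2)^2/(8\gamma^2g))$. That is at most $0.01/n$ when $k\le1/(c\beta\ell\varepsilon^2)$, $\varepsilon\le1/(c\ell)$ and $c$ is large.

With fair coins, (6) holds without its last term. The coupling fails with probability at most $0.02$, so the expected fraction of good items is below $1/2$. Finally, the event $|\mathcal C|\ge\alpha n$ is independent of $z$ and has probability at least $0.99$. Conditioning on it leaves the fraction below $0.51$.

The load is at least the larger of the two bounds, and hence at least half their sum. ∎
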